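# An elementary error analysis for $l^q$-coefficient regularized moving least-square regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the learning rate of Guo and Ye for moving least-square (MLS) regression with an $l^q$ penalty on the coefficients, $1\le q\le2$. The error at a point is bounded directly by the errors at the nearby sample points, so the empirical risk never has to be compared with the expected risk. One orthogonal projection in $\mathbb R^m$ then replaces the uniform concentration inequality, and only scalar tail bounds remain. The proof covers the full range of exponents, with the original parameters and confidence factor. With different parameters it gives a strictly faster rate, which does not depend on $q$.

**MSC:** 68T05; 68Q32; 62G08

**Keywords:** Moving least-square method; Coefficient regularization; Gram matrix; Orthogonal projection; Learning rate

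## 1 Introduction

The moving least-square (MLS) method estimates a function from scattered data by solving a separate weighted least-square problem at each point of the domain. It goes back to McLain's work on contour drawing [1]. Wang, Xiang and Zhou [2] studied it as a learning algorithm, and Tong and Wu [3] analyzed a version regularized by a kernel norm. Guo and Ye [4] replaced that norm by an $l^q$ penalty on the coefficients. Their main theorem is the subject of this paper.

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$. As in [4], $|y|\le M$ almost surely, where $M\ge1$. From an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ with law $\rho$, we wish to estimate $f_\rho(x)=\mathbb E(y\mid x)\in[-M,M]$.

Let $K$ be a continuous, symmetric, positive semi-definite kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and fix $\kappa\ge1$ such that $\|K_x\|_K\le\kappa$ on $X$. Since $f(x)=\langle f,K_x\rangle_K$, we have $\|f\|_\infty\le\kappa\|f\|_K$. The weight is a Borel function $\Phi$ on $\mathbb R^n\times\mathbb R^n$ with

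$$0\le\Phi\le1,\qquad \Phi(x,t)\ge c_*>0\quad\text{for }|x-t|\le1. \tag{1.1}$$

The Hölder condition on $\Phi$ assumed in [4] will not be needed.

For $f\in\mathcal H_{K,\mathbf z}=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ and $1\le q\le2$, let $\Omega_{\mathbf z}(f)$ be the minimum of $\sum_i|\alpha_i|^q$ over all representations $f=\sum_i\alpha_iK_{x_i}$. Given $\sigma,\eta>0$, the estimator is $f_{\mathbf z,\eta}(x)=\hat f_x(x)$, where

$$\hat f_x\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\Big\{\frac1m\sum_{i=1}^m\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big)\big(f(x_i)-y_i\big)^2+\eta\,\Omega_{\mathbf z}(f)\Big\}. \tag{1.2}$$

Any measurable choice of minimizers is allowed.

The proof in [4], which is the only earlier one we know, first passes to an integrated local expected risk, following [3]. It splits this risk into sample, hypothesis and approximation errors. It then bounds the sample error by the uniform concentration inequality of [5], which rests on Talagrand's inequality and on entropy estimates for localized empirical processes.

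We avoid the expected risk altogether. A Lipschitz function that is small at the sample points near $x$ is small at $x$, so it suffices to study (1.2) as a problem in $\mathbb R^m$ for one fixed $x$. There the capacity condition says that the fitted vectors lie close to a subspace of small dimension. The noise along this subspace is small, and the penalty absorbs the remaining noise.

The ingredients have precedents. Localization by a Lipschitz condition is used for the expected risk in [3, 4]. Comparison with a ridge solution, whose coefficients are proportional to its residuals, is the stepping stone idea of [6, 4]; we apply it to noiseless, unweighted data. Dalalyan, Hebiri and Lederer [7] analyze the Lasso by splitting the noise along a subspace that nearly contains the covariates, and this is the closest predecessor of our main step. The link between covering numbers and eigenvalues is classical [8].

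Section 2 states the theorem. Section 3 lists four estimates, and Sect. 4 deduces the theorem from them. Section 5 contains closing comments. The four estimates are proved in the appendices, and no result of [3–8] is assumed.

## 2 Main result

Write $\|\cdot\|_{\rho_X}$ for the norm of $L^2_{\rho_X}$, and let $L_Kf=\int_XK_t\,f(t)\,d\rho_X(t)$. The regularity condition $L_K^{-r}f_\rho\in L^2_{\rho_X}$ means that $f_\rho$ lies in the range of $L_K^r$ on $L^2_{\rho_X}$.

Let $B_1=\{f\in\mathcal H_{K,\mathbf z}:\|f\|_K\le1\}$. Given points $u_1,\dots,u_l\in X$, consider the least number of balls of radius $t$ that cover $B_1$ in the seminorm $(\frac1l\sum_if(u_i)^2)^{1/2}$. The empirical covering number $\mathcal N_2(B_1,t)$ is the supremum of this number over all finite sequences of points. The capacity condition is

$$\log\mathcal N_2(B_1,t)\le c_p\,t^{-p},\qquad t>0. \tag{2.1}$$

With $B(x,t)=\{u\in X:|u-x|\le t\}$ and $\tau>0$, the condition $L_\tau$ is

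$$\rho_X(B(x,t))\ge c_\tau t^\tau,\qquad x\in X,\quad 0<t\le r_0. \tag{2.2}$$

After decreasing $c_\tau$, we may take $r_0=1$. The projection operator is $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

We use the parameters determined by the optimization in [4, Sect. 4]. Put

$$s=\min\Big\{r,\frac12\Big\},\qquad k=1+\frac p2+\frac pq,\qquad \theta_1=\min\Big\{1,\frac1{2sk+p}\Big\}.$$

In this notation those parameters are

$$\lambda=m^{-\theta_1},\qquad \varepsilon=(m\lambda^p)^{-1/k},\qquad \eta=m^{q-1}\lambda^q\varepsilon,\qquad \sigma=\lambda^{2s/(1+\tau)}. \tag{2.3}$$

**Theorem 2.1** (Guo and Ye [4]) *Let $L_K^{-r}f_\rho\in L^2_{\rho_X}$ for some $r>0$. Assume (2.1) with $0<p<2$, (2.2), and*

$$|f(u)-f(v)|\le c_0|u-v|,\qquad u,v\in X,\quad f\in\mathcal H_K\cup\{f_\rho\}. \tag{2.4}$$

*Choose $\eta$ and $\sigma$ by (2.3). There is a constant $\tilde D$ such that, for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

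$$\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2\le\tilde D\,m^{-\theta(r)}\log\frac2\delta, \tag{2.5}$$

*where*

$$\theta(r)=\begin{cases}\dfrac{2r}{1+\tau}\min\Big\{\dfrac q{r(2p+2q+pq)+pq},\,1\Big\},&0<r<\frac12,\\[3mm] \dfrac{2q}{(2p+2q+3pq)(1+\tau)},&r\ge\frac12.\end{cases}$$

Substituting the value of $k$ shows that $\theta(r)=2s\theta_1/(1+\tau)$ in both cases.

*Remark 2.1* We have kept (2.4) as it is stated in [4]. Read literally, it applies to every multiple of $f\in\mathcal H_K$ and so forces $f$ to be constant. Our proof makes no use of this degeneracy. The error bound (4.1) below holds without (2.4). To pass from it to (2.5), we need (2.4) only for $f_\rho$ and the clipped fits $\pi_M(\hat f_x)$, which are the functions compared in the localization step of [4].

*Remark 2.2* If we instead take $k=1+p$ and $\sigma=\lambda^{2s/(2+\tau)}$, the same proof gives (2.5) with the exponent

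$$\theta^*(r)=\frac{4s}{2+\tau}\min\Big\{1,\frac1{2s(1+p)+p}\Big\}>\theta(r).$$

## 3 Error analysis

In this section $1/m\le\lambda\le1$, $\varepsilon>0$ and $0<\sigma\le1$ are arbitrary, and $\eta=m^{q-1}\lambda^q\varepsilon$. We assume the regularity condition, (2.1) and (2.2), but not (2.4).

On $\mathbb R^m$ we use the normalized inner product and norms

$$\langle u,v\rangle=\frac1m\sum_iu_iv_i,\qquad |v|_q=\Big(\frac1m\sum_i|v_i|^q\Big)^{1/q}.$$

Distances are measured in $|\cdot|_2$. In a vector expression, a function stands for its vector of values at $x_1,\dots,x_m$. Thus $\xi=\mathbf y-f_\rho$ is the noise vector, where $\mathbf y=(y_i)_{i=1}^m$. For $\beta\in\mathbb R^m$ and $x\in X$, put

$$F_\beta=\frac1{\lambda m}\sum_i\beta_iK_{x_i},\qquad G=\frac1{\lambda m}\big(K(x_i,x_j)\big)_{i,j},\qquad D_x=\operatorname{diag}\Big(\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big)^{1/2}\Big).$$

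The vector of values of $F_\beta$ is $G\beta$. For $f\in\mathcal H_K$, the reproducing property gives

$$\lambda\langle F_\beta,f\rangle_K=\langle\beta,f\rangle,\qquad \lambda\|F_\beta\|_K^2=\langle\beta,G\beta\rangle. \tag{3.1}$$

In this scaling, (1.2) says that $\hat f_x=F_b$ for a minimizer $b$ of

$$\beta\longmapsto|D_x(G\beta-\mathbf y)|_2^2+\varepsilon|\beta|_q^q. \tag{3.2}$$

The capacity condition is used only in the following proposition.

**Proposition 3.1** *There is a subspace $V\subset\mathbb R^m$, depending on the sample only through $x_1,\dots,x_m$, such that*

$$\dim V\le d:=c_p\Big(\frac{4eM\kappa}{\lambda\varepsilon}\Big)^p,\qquad \operatorname{dist}(G\beta,V)\le\frac\varepsilon{4M}|\beta|_1\quad\text{for all }\beta\in\mathbb R^m.$$

The error at $x$ is controlled by three quantities:

- the vector $a=(I+G)^{-1}f_\rho$, which satisfies $f_\rho-Ga=a$ and $|a|_2\le|f_\rho|_2\le M$;
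- the length $N_x$ of the orthogonal projection of $D_x\xi$ onto $D_xV$;
- the indicator $J_x$ of the event that $B(x,\sigma)$ contains fewer than $\frac m2\rho_X(B(x,\sigma))$ of the $x_i$.

Let $\Delta_x=\pi_M(\hat f_x)-f_\rho$, and let

$$\omega=\sup\big\{|\Delta_x(u)-\Delta_x(x)|:x\in X,\ u\in B(x,\sigma)\big\}.$$

The error decomposition is deterministic.

**Proposition 3.2** *If all $|y_i|\le M$, then for every $x\in X$ we have $\Delta_x(x)^2\le2\omega^2+U_x$, where*

$$U_x=4M^2J_x+\frac{24}{c_*c_\tau\sigma^\tau}\big(|a|_2^2+N_x^2+M^2\varepsilon\big).$$

We measure the random terms in the usual sub-exponential norm [9, Sect. 2.7]. It is defined by the rule that, for $c>0$,

$$\|U\|_\psi\le c\quad\Longleftrightarrow\quad\mathbb E\,e^{|U|/c}\le2.$$

The triangle inequality follows from the convexity of the exponential. A constant $c\ge0$ has norm $c/\log2\le2c$.

Since $s\le r$ and $L_K$ is bounded, we can write $f_\rho=L_K^sg$ with $g\in L^2_{\rho_X}$. Set $C_1=(M+\kappa\|g\|_{\rho_X})^2$. The last two propositions bound the approximation error and the sample error.

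**Proposition 3.3** *We have $\big\||a|_2^2\big\|_\psi\le5C_1\lambda^{2s}$.*

**Proposition 3.4** *For each $x\in X$,*

$$\|N_x^2\|_\psi\le\frac{6M^2d}m,\qquad \|J_x\|_\psi\le\frac8{c_\tau m\sigma^\tau}.$$

## 4 Proof of the main result

*Proof of Theorem 2.1* First let $\lambda,\varepsilon,\sigma$ be as in Sect. 3. Since $1/m\le\lambda\le\lambda^{2s}$, Propositions 3.3 and 3.4 give

$$\|U_x\|_\psi\le A:=C\sigma^{-\tau}\Big(\lambda^{2s}+\varepsilon+\frac1{m(\lambda\varepsilon)^p}\Big),\qquad x\in X,$$

where $C$ depends only on $M,\kappa,p,c_p,c_*,c_\tau$ and $C_1$.

The function $U_x$ is jointly measurable in $(x,\mathbf z)$, because the spectral and range projections defining it are Borel functions of the matrices involved. By Jensen's inequality and Tonelli's theorem,

$$\mathbb E\exp\Big(\frac1A\int_XU_x\,d\rho_X(x)\Big)\le\int_X\mathbb E\,e^{U_x/A}\,d\rho_X(x)\le2.$$

Markov's inequality and Proposition 3.2 now show that, with confidence $1-\delta$,

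$$\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|_{\rho_X}^2\le2\omega^2+C\sigma^{-\tau}\Big(\lambda^{2s}+\varepsilon+\frac1{m(\lambda\varepsilon)^p}\Big)\log\frac2\delta. \tag{4.1}$$

Now take $\lambda$ and $\varepsilon$ from (2.3). The definition of $\theta_1$ gives $1/m\le\lambda\le1$ and $\lambda^{2sk+p}\ge1/m$. The latter inequality says that $\varepsilon\le\lambda^{2s}$, so $\varepsilon\le1$. Since $q\le2$, we have $k\ge1+p$, and therefore

$$\frac1{m(\lambda\varepsilon)^p}=\varepsilon^{k-p}\le\varepsilon\le\lambda^{2s}.$$

Clipping does not increase a Lipschitz constant, so (2.4) gives $\omega\le2c_0\sigma$. The right side of (4.1) is thus at most

$$8c_0^2\sigma^2+3C\sigma^{-\tau}\lambda^{2s}\log\frac2\delta. \tag{4.2}$$

For the $\sigma$ in (2.3) we have $\sigma^2\le\sigma=\sigma^{-\tau}\lambda^{2s}=m^{-\theta(r)}$. This proves (2.5) with $\tilde D=3C+8c_0^2/\log2$. □

The derivation of (4.2) used only that $k\ge1+p$. For the choices in Remark 2.2 we have $\sigma^2=\sigma^{-\tau}\lambda^{2s}=m^{-\theta^*(r)}$, which proves that remark.

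## 5 Conclusion and further discussion

The learning rate of (1.2) follows from one comparison in the minimization problem, one projection and three scalar estimates. Fixing $x$ before taking expectations also removes a difficulty in [4, Appendix 3]. The function class used there keeps $f$ fixed under the integral over $x$, whereas the minimizer substituted for $f$ varies with $x$. The argument above allows this dependence.

It would be natural to weaken (2.4) on $\mathcal H_K$ to $|f(u)-f(v)|\le c_0\|f\|_K|u-v|$. Inequality (4.1) still applies in that setting. However, $\omega$ then needs a separate estimate, and we do not claim the exponent $\theta(r)$ there.

## Appendix 1: Error decomposition

*Proof of Proposition 3.1* Put $t=\lambda\varepsilon/(4M\kappa)$. Let $V$ be spanned by the eigenvectors of $G$ with eigenvalues greater than $t^2/\lambda$. By (3.1), $t^2\|F_\beta\|_K^2=(t^2/\lambda)\langle\beta,G\beta\rangle$. Expanding $\beta$ in an eigenbasis of $G$, we obtain

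$$\operatorname{dist}(G\beta,V)\le t\|F_\beta\|_K\quad(\beta\in\mathbb R^m),\qquad |G\beta|_2\ge t\|F_\beta\|_K\quad(\beta\in V).$$

The first inequality gives the distance bound, since $\|F_\beta\|_K\le\kappa|\beta|_1/\lambda$.

As $GV=V$, the second inequality shows that every $v\in V$ with $|v|_2\le t$ is the vector of values of a function in $B_1$. By comparison of volumes in $V$, at least $e^{\dim V}$ balls of radius $t/e$ are needed to cover these vectors. Hence (2.1) gives $\dim V\le c_p(e/t)^p=d$. □

*Proof of Proposition 3.2* Fix $x$ and write $\hat f_x=F_b$, where $b$ minimizes (3.2). Put

$$h=D_x(Gb-f_\rho),\qquad h_0=D_x(Ga-f_\rho)=-D_xa.$$

By (1.1), $D_x$ is a contraction, so $|h_0|_2\le|a|_2$ and $|D_x\xi|_2\le2M$. Also $|a|_1\le|a|_q\le|a|_2\le M$. Comparing the values of (3.2) at $b$ and at $a$, and expanding the squares, we get

$$|h|_2^2+\varepsilon|b|_q^q\le|a|_2^2+\varepsilon M^2+2\langle D_x\xi,h-h_0\rangle. \tag{A.1}$$

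By Proposition 3.1, the vector $h-h_0=D_xG(b-a)$ lies within $\frac\varepsilon{4M}|b-a|_1$ of $D_xV$. Split the inner product along $D_xV$ and its orthogonal complement. Then

$$\begin{aligned}2\langle D_x\xi,h-h_0\rangle&\le2N_x\big(|h|_2+|a|_2\big)+\varepsilon|b-a|_1\\ &\le\tfrac12|h|_2^2+|a|_2^2+3N_x^2+\varepsilon\big(1+|b|_q^q+M\big),\end{aligned}$$

where we used $|b_i|\le1+|b_i|^q$. When this is inserted into (A.1), the terms $\varepsilon|b|_q^q$ cancel. Since $M\ge1$, we are left with

$$|h|_2^2\le6\big(|a|_2^2+N_x^2+M^2\varepsilon\big). \tag{A.2}$$

It remains to pass from $h$ to the point $x$. If $J_x=1$, the claim follows from $|\Delta_x|\le2M$. Suppose that $J_x=0$. Then at least $mc_\tau\sigma^\tau/2$ indices $i$ have $x_i\in B(x,\sigma)$. Clipping does not increase the distance to $f_\rho(x_i)\in[-M,M]$. Hence, by (1.1), each of these indices satisfies

$$\Delta_x(x)^2\le2\omega^2+2\Delta_x(x_i)^2\le2\omega^2+\frac2{c_*}h_i^2.$$

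Averaging over them gives

$$\Delta_x(x)^2\le2\omega^2+\frac4{c_*c_\tau\sigma^\tau}|h|_2^2,$$

and (A.2) finishes the proof. □

## Appendix 2: Estimates for the approximation error

*Proof of Proposition 3.3* Let $\phi_j$ be orthonormal eigenfunctions of $L_K$ for its positive eigenvalues $\mu_j$, and let $g_j=\langle g,\phi_j\rangle_{\rho_X}$. The functions $\sqrt{\mu_j}\,\phi_j$ are orthonormal in $\mathcal H_K$, because $\langle L_K\phi,f\rangle_K=\langle\phi,f\rangle_{\rho_X}$ for $f\in\mathcal H_K$. Since $2s\le1$, the finite sum $f_\lambda=\sum_{\mu_j\ge\lambda}\mu_j^sg_j\phi_j$ satisfies

$$\|f_\rho-f_\lambda\|_{\rho_X}^2+\lambda\|f_\lambda\|_K^2=\sum_{\mu_j<\lambda}\mu_j^{2s}g_j^2+\lambda\sum_{\mu_j\ge\lambda}\mu_j^{2s-1}g_j^2\le\lambda^{2s}\|g\|_{\rho_X}^2. \tag{B.1}$$

From $a+Ga=f_\rho$ and (3.1),

$$|a|_2^2+\lambda\|F_a\|_K^2=\langle a,f_\rho\rangle=\langle a,f_\rho-f_\lambda\rangle+\lambda\langle F_a,f_\lambda\rangle_K.$$

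Bound each inner product on the right by half the sum of the squared norms. Together with (B.1), this gives

$$|a|_2^2\le|f_\rho-f_\lambda|_2^2+\lambda\|f_\lambda\|_K^2\le|f_\rho-f_\lambda|_2^2+C_1\lambda^{2s}. \tag{B.2}$$

By (B.1) and $1/m\le\lambda\le1$, we have everywhere on $X$

$$(f_\rho-f_\lambda)^2\le\big(M+\kappa\|f_\lambda\|_K\big)^2\le C_1\lambda^{2s-1}\le C_1m\lambda^{2s}.$$

So the independent variables $u_i=(f_\rho-f_\lambda)^2(x_i)/(3C_1m\lambda^{2s})$ lie in $[0,1]$, and $\mathbb Eu_i\le1/(3m)$ by (B.1). Since $e^u\le1+2u$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_iu_i\Big)\le\Big(1+\frac2{3m}\Big)^m\le e^{2/3}<2.$$

Thus $\big\||f_\rho-f_\lambda|_2^2\big\|_\psi\le3C_1\lambda^{2s}$, and the claim follows from (B.2). □

## Appendix 3: Estimates for the sample error

We use Hoeffding's inequality [10]. If $\zeta_i$ are independent, have mean zero and take values in intervals of lengths $l_i$, then for $t>0$,

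$$\mathbb P\Big(\Big|\sum_i\zeta_i\Big|>t\Big)\le2\exp\Big(-\frac{2t^2}{\sum_il_i^2}\Big).$$

*Proof of Proposition 3.4* Condition on $x_1,\dots,x_m$. Then $D_x$ and $V$ are fixed. The $\xi_i$ are independent, have mean zero and lie in intervals of length $2M$. For a fixed $v$ with $|v|_2=1$, put $W=m\langle v,D_x\xi\rangle^2/(6M^2)$. Hoeffding's inequality gives $\mathbb P(W>u)\le2e^{-3u}$, so

$$\mathbb E\,e^W=1+\int_0^\infty e^u\,\mathbb P(W>u)\,du\le2.$$

Now $N_x^2$ is the sum of $\langle v,D_x\xi\rangle^2$ over an orthonormal basis of $D_xV$, which has at most $d$ elements. By the triangle inequality, its conditional $\psi$-norm is at most $6M^2d/m$. This bound is not random, so it also holds unconditionally.

For $J_x$, we drop the conditioning. The number $S$ of sample points in $B(x,\sigma)$ is binomial, with mean $\nu\ge c_\tau m\sigma^\tau$. By Markov's inequality,

$$\mathbb P(J_x=1)=\mathbb P(S<\nu/2)\le e^{\nu/2}\,\mathbb E\,e^{-S}\le e^{\nu/2-(1-1/e)\nu}\le e^{-\nu/8}.$$

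Hence $\mathbb E\,e^{\nu J_x/8}\le2$, that is, $\|J_x\|_\psi\le8/\nu$. □
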